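# The exact number of random projections for a random manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random projections preserve all distances on the Gaussian random manifolds of Lahiri, Gao and Ganguli. Let $K$ be the intrinsic dimension and $V$ the number of correlation cells. When $K$ or $V$ is large, the ambient dimension $N$ is large and the distortion $\epsilon$ is small, about $(2\ln V+K\ln K+\ln(1/\delta))/\epsilon^2$ projections are necessary and sufficient for failure probability $\delta$. Earlier results were upper bounds with larger constants. More precisely, we prove that the failure probability is $(1+o(1))(1-\mathrm e^{-\mu})$ for an explicit $\mu$. This formula is uniform in $K$, and it includes finite distortion, finite compression ratio and the boundary of the manifold.

## 1 Introduction

Data recorded in many dimensions often vary along only a few. A random projection can then shorten the description of the data while changing every distance by at most a factor $1\pm\epsilon$. For $P$ points, order $\epsilon^{-2}\ln P$ projections suffice [17]. To choose the number of projections, one needs the constant in such a statement and some assurance that it cannot be lowered.

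For a $K$ dimensional submanifold of $\mathbb R^N$, Baraniuk and Wakin [7] gave a bound in terms of volume and reach. Later work removed the dependence on $N$ [9, 10, 11] and allowed a boundary [15]. For Gaussian matrices and $\epsilon\le1/3$, under a mild lower bound on the volume, Eftekhari and Wakin [11, Theorem 2] obtained the explicit sufficient condition
$$M\ge \frac{18}{\epsilon^{2}}\max\Big\{24K+2K\ln\frac{\sqrt K}{\mathrm{reach}\cdot\epsilon^2}+\ln(2\,\mathrm{Vol}^2),\ \ln\frac8\delta\Big\}.$$
Lower bounds are also known [16], but they do not identify the constant.

Lahiri, Gao and Ganguli [18] introduced an ensemble of random manifolds on which such bounds can be tested. Their main result is the approximate bound
$$M^*\lesssim\frac{16}{\epsilon^2}\Big(\ln V+\ln\frac1\delta+K\ln\frac{9\sqrt3\,\mathrm eN}{\epsilon\sqrt K}\Big)\tag{1}$$
on the least sufficient number of projections. Their simulations instead followed $(1.2\ln V+2.5K)/\epsilon^2$, and they proposed this gap as a target for theory.

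Here we compute the failure probability for their ensemble (Theorem 8). One consequence (Corollary 9) is that, for $K+V\to\infty$ and large $N$,
$$M^*=(1+o(1))\,\frac{2\ln V+K\ln K+\ln(1/\delta)}{\epsilon+\epsilon^2/2-\ln(1+\epsilon)}.\tag{2}$$
The denominator is $\epsilon^2+O(\epsilon^3)$. We also find the lower order terms and the exact dependence on $N$. The leading constant is at least a factor of two below anything that Gordon's Gaussian width bound [13] can give for this ensemble (Section 6.2).

Several ideas come from earlier work.

- Advani, Lahiri and Ganguli [3, §5.3] treated distortion heuristically as an extreme value problem, and the form $1-\mathrm e^{-\mu}$ is what Poisson clumping [4] predicts.
- Our $\mu$ is of the expected Euler characteristic type computed for $F$ fields by Worsley [21] and in general by Adler and Taylor [2].
- Counting global maximizers with the Kac–Rice formula follows Taylor, Takemura and Adler [19].
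- Beliaev and Hegde [8] proved a Poisson approximation in the plane by coupling a Gaussian field with its conditioned version. We use a coupling of the same kind.

Related results concern the largest distance between independent points [14] and the reach of Gaussian embeddings of a fixed manifold [1]. The new difficulties here are that the field is indexed by chords, which may share endpoints, and that its dimension and its degrees of freedom both grow.

## 2 Overall approach and background

### 2.1 The ensemble of manifolds

We measure intrinsic coordinates in correlation lengths and ignore the overall scale. The manifold of [18] is then $\mathcal M=\phi(T)$, where $T=\prod_{\alpha=1}^K[0,\ell_\alpha]$. The $N$ coordinates of $\phi$ are independent centered Gaussian fields with covariance $Q(s,t)=\mathrm e^{-|s-t|^2/2}$. We assume $\ell_\alpha\ge1$ and set
$$V=\prod_\alpha\ell_\alpha,\qquad \Lambda=\ln V+\tfrac K2\ln K .$$
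Thus $\Lambda\to\infty$ exactly when $K+V\to\infty$.

Let $f(s)=\mathrm e^{-|s|^2/2}(s^{\mathbf n}/\sqrt{\mathbf n!})_{\mathbf n\in\mathbb N^K}\in\ell^2$, so that $\langle f(s),f(t)\rangle=Q(s,t)$. Then $\phi=Gf$, where $G$ is an $N\times\infty$ matrix of independent standard Gaussians. We call such a $G$ a *standard map*. The *unit chords* are
$$u(s,t)=\frac{f(s)-f(t)}{\|f(s)-f(t)\|},\qquad s\ne t\in T.$$

### 2.2 Distortion under a random projection

Let $A$ project orthogonally onto an independent, uniformly random subspace of dimension $M$. The distortion $\mathcal D$ is the supremum of $\big|\sqrt{N/M}\,|Ay|/|y|-1\big|$ over nonzero $y\in\mathcal M-\mathcal M$. Define
$$\delta_{\mathcal M}=\mathbb P[\mathcal D>\epsilon\mid\mathcal M],\qquad \delta=\mathbb E\,\delta_{\mathcal M}.$$
Let $M^*(\epsilon,\delta_0)$ be the least $M$ for which $\delta\le\delta_0$.

By rotation invariance we may let $A$ select the first $M$ coordinates, and we write $\mathcal D(G)$ for the resulting distortion. Split $G$ into blocks $G_1,G_2$ with $n_1=M$ and $n_2=N-M$ rows, and put $m=M/N$. For a unit vector $v$, the ratio $R(v)=|G_1v|^2/|Gv|^2$ has the $\mathrm{Beta}(n_1/2,n_2/2)$ density, denoted $\pi_R$. A chord fails when $R$ leaves $[p_-,p_+]$, where $p_\pm=p_\pm(\epsilon)=m(1\pm\epsilon)^2$.

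For $p\ne m$, let $\sigma=\operatorname{sign}(p-m)$, $a_1=p/m$ and $a_2=(1-p)/(1-m)$. Define
$$q(p)=\mathbb P[\sigma(R-p)>0],\qquad I(p)=-\tfrac12\sum_{i=1}^2 n_i\ln a_i,\qquad z(p)^2=\frac{N(p-m)^2}{p(1-p)},\tag{3}$$
with $z>0$. Put $I_\epsilon=\min_\pm I(p_\pm)$. For small $\epsilon$ this is close to $M\epsilon^2/(1-m)$.

Failure is detected by the bilinear form
$$X_p(v,w)=\tfrac12\sum_i(1-1/a_i)\langle G_iv,G_iw\rangle .$$
Indeed, for a unit vector $v$, direct calculation gives
$$X_p(v,v)=\frac{|Gv|^2(p-m)(R(v)-p)}{2p(1-p)},\qquad \mathbb E\,\mathrm e^{X_p(v,v)}=\mathrm e^{-I(p)}.\tag{4}$$
So $v$ fails exactly when $X_p(v,v)>0$ for $p=p_+$ or $p=p_-$.

Let $\Gamma_i(v,w)=\langle G_iv,G_iw\rangle/n_i-\langle v,w\rangle$. Since $\sum n_i(a_i-1)=0$ and $\sum n_i(1-1/a_i)=-z^2$,
$$X_p(v,w)=-\tfrac{z^2}2\langle v,w\rangle+\tfrac12\sum_in_i(1-1/a_i)\,\Gamma_i(v,w).\tag{5}$$

### 2.3 Strategy

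Fix $b\in(0,1)$. We always assume that the parameters are *admissible*:
$$0<\epsilon\le b,\qquad (1+\epsilon)^2M\le bN .$$
Constants $c,C$, and those implied by $\asymp$ and $O$, depend only on $b$ and on other explicitly fixed constants. Every $o(\cdot)$ is uniform as $\Lambda\to\infty$.

Put $r=\ln\Lambda$. A chord is *short* if $|s-t|\le r$ and *long* otherwise. Section 3 bounds the failure probability of any family of chords, which is enough to discard the short ones. Section 4 conditions on a long chord being a critical point of the distortion. It shows that this chord beats all chords near it and barely affects the others. This yields an integral equation for the law of $\mathcal D$, whose solution is stated in Section 5. The proofs are in the appendices.

## 3 Bounding the distortion of a family of chords

Say that $\Sigma\subset\ell^2$ has *size* $h\geq0$ if its elements have norm at most $C$ and, for each $\eta\in(0,1]$, it contains an $\eta$-net with at most $\mathrm e^h(2/\eta)^{CK}$ points.

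**Lemma 1.** The set of all unit chords has size $2\Lambda$. For large $\Lambda$:

- the short chords have size $\Lambda+CK\ln r$;
- so do the chords with an endpoint in a given ball of radius $r$;
- the chords with both endpoints in the union of two given balls of radius $2r$ have size $CK\ln r$.

**Lemma 2.** Let $\Sigma$ have size $h$, let $\tau\ge1$ and $\eta\in(0,1]$, and suppose $h+K\ln(2/\eta)+\tau\le CM$. With probability at least $1-C\mathrm e^{-\tau}$, for $i=1,2$ and all $v,w\in\Sigma$,
$$|\Gamma_i(v,w)|\le C\sqrt{(h+K+\tau)/M},\tag{6}$$
$$|\Gamma_i(v,v)-\Gamma_i(w,w)|\le C\eta\sqrt{(h+K\ln(2/\eta)+\tau)/M}\quad\text{if }\|v-w\|\le\eta.\tag{7}$$

**Proposition 3.** Let $\Sigma$ be a set of unit vectors of size $h$, and let $\Theta\ge0$. Then
$$\mathbb P\Big[\max_\pm\sup_{v\in\Sigma}X_{p_\pm}(v,v)\ge-\Theta\Big]\le\exp\big(h+\Theta-I_\epsilon+CK\ln(2+I_\epsilon/K)\big).$$

## 4 The typical geometry around the worst chord

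In this section $\Lambda\to\infty$, $I_\epsilon\asymp\Lambda$ and $p=p_\pm(\epsilon)$. We fix $\tau=\Lambda/\sqrt{\ln\Lambda}$ and call an event *rare* if its probability is $O(\mathrm e^{-\tau})$.

### 4.1 Conditioning on a critical chord

Use the coordinates $x=(s,t)/\sqrt2$ on the box $D=(T\times T)/\sqrt2$. Let $u_\alpha,u_{\alpha\beta}$ be the partial derivatives of $u=u(x)$, and let $g_{\alpha\beta}=\langle u_\alpha,u_\beta\rangle$. Note that $u_\alpha\perp u$.

Write a vector of $\mathbb R^N$ with both blocks nonzero as
$$y=\varrho(\sin\theta\,e_1+\cos\theta\,e_2),$$
where $e_i$ is a unit vector in block $i$ and $0<\theta<\pi/2$. Set $\nu(y)=\cos\theta\,e_1-\sin\theta\,e_2$. If $y=Gu(x)$, then $R=\sin^2\theta$ and $\xi_\alpha:=\langle\nu,Gu_\alpha\rangle=\varrho\,\partial_\alpha\theta$.

Let a long pair $x$ lie in a relatively open face $F$ of $D$, of dimension $j\in\{0,\dots,2K\}$. Put $\sigma=\operatorname{sign}(R-m)$. Call $x$ a *candidate* if $\sigma\,\xi\cdot\omega\le0$ for every direction $\omega$ pointing from $x$ into $D$. Every long maximizer of the distortion is a candidate. The condition says that $\xi$ lies in a certain orthant $\mathcal O$ of the $(2K-j)$ dimensional subspace normal to $F$. Let $\gamma$ be the integral over $\mathcal O$ of the $N(0,g)$ density.

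We now construct the map conditioned on $x$ being a candidate with $R=p$. Take a standard map $G'$ and an independent $\xi\in\mathcal O$ with density proportional to the $N(0,g)$ density. Define $y$ and $\nu$ by
$$\varrho=|G'u|,\qquad e_i=G'_iu/|G_i'u|,\qquad \sin^2\theta=p.$$
Then put
$$G''v=\langle v,u\rangle y+G'(v-\langle v,u\rangle u),\qquad \tilde Gv=G''v+\langle\zeta,v\rangle\nu,\tag{8}$$
where $\zeta\in\operatorname{span}(u_\alpha)$ is chosen so that $\langle\nu,\tilde Gu_\alpha\rangle=\xi_\alpha$ for all $\alpha$.

For $\alpha,\beta$ along $F$, let $(W_i)_{\alpha\beta}$ be the inner product of the parts of $\tilde G_iu_\alpha$ and $\tilde G_iu_\beta$ orthogonal to $e_i$. Define the $j\times j$ matrix
$$H_{\alpha\beta}=-\sigma\Big[\langle\nu,\tilde Gu_{\alpha\beta}\rangle+\varrho^{-1}(\cot\theta\,W_1-\tan\theta\,W_2)_{\alpha\beta}\Big].\tag{9}$$

**Lemma 4.** For every nonnegative Borel weight $\Xi$,
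$$\mathbb E\sum_{\text{candidates }x\in F}\Xi(x,G)=\int_{F\cap\{|s-t|>r\}}\!dx\int dp\,\pi_R(p)\,\gamma\,\mathbb E\big[|\det H|\,\Xi(x,\tilde G)\big].$$

### 4.2 Curvature at a critical chord

Let $[Z^j]$ denote the coefficient of $Z^j$, and let $\varrho$ have the chi law with $N$ degrees of freedom. Define
$$d_j(p)=j!\,\mathbb E\,[Z^j]\ \mathrm e^{-Z^2/2}\Big(1-\frac{\sigma Z}{\varrho}\sqrt{\tfrac{1-p}p}\Big)^{M-1}\Big(1+\frac{\sigma Z}\varrho\sqrt{\tfrac p{1-p}}\Big)^{N-M-1}.\tag{10}$$

**Lemma 5.** The following hold uniformly in $F$ and $x$.

1. $\gamma=(1+o(1))(2\pi)^{-j/2}2^{j-2K}$.
2. $\mathbb E|\det H|=(1+o(1))d_j$ and $d_j=z^j\mathrm e^{o(K)}$.
3. $\mathbb E\big[|\det H|1_{\mathcal B}\big]=o(d_j)$ for every rare event $\mathcal B$.
4. If $\epsilon'\asymp\epsilon$ is admissible, then $d_j(p_\pm(\epsilon'))=d_j(p_\pm(\epsilon))\exp\big(O(K|\epsilon'-\epsilon|/\epsilon)+o(1)\big)$.

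### 4.3 Isolation of a critical chord

**Proposition 6.** Assume also that $I_\epsilon\ge(2-o(1))\Lambda$, and let $\Delta\asymp\epsilon\Lambda^{-2}$. There is a standard map $G$, independent of $H$, for which the following hold outside a rare event.

1. If $\mathcal D(G)\le\epsilon-\Delta$, then $(s,t)$ and $(t,s)$ are the only pairs at which $\tilde G$ has distortion at least $\epsilon$.
2. If $\mathcal D(\tilde G)\le\epsilon$, then $\mathcal D(G)\le\epsilon+\Delta$.
3. Let $U\in O(N)$ be an independent Haar matrix, and let $\epsilon_0$ be a given level satisfying the same assumptions as $\epsilon$. Then
$$\mathcal D(UG)\le\epsilon_0-\Delta\ \Rightarrow\ \mathcal D(U\tilde G)\le\epsilon_0\ \Rightarrow\ \mathcal D(UG)\le\epsilon_0+\Delta .$$

## 5 Putting it all together

### 5.1 Long chords

The effective number of chords, and the effective number of failures, are
$$\mathcal N(p)=\frac12\sum_{j=0}^{2K}d_j(p)\,[Z^j]\prod_{\alpha=1}^K\Big(1+\frac{\ell_\alpha Z}{\sqrt{4\pi}}\Big)^2,\qquad \mu=\sum_\pm q(p_\pm)\,\mathcal N(p_\pm).\tag{11}$$

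**Lemma 7.** If $I_\epsilon\asymp\Lambda$ and $p=p_\pm$, then
$$\mathcal N(p)=\tfrac12V^2\Big(\frac{z^2}{4\pi}\Big)^K\mathrm e^{o(K)},\qquad \ln\mu=2\Lambda-I_\epsilon+o(\Lambda),\tag{12}$$
$$\sum_F\int_{F\cap\{|s-t|>r\}}\gamma\,d_{\dim F}(p)\,dx=(2+o(1))\,\mathcal N(p).\tag{13}$$

### 5.2 Short chords

Suppose $I_\epsilon\asymp\Lambda$. By Lemma 1 and Proposition 3, the probability that some short chord has distortion at least $\epsilon$ is at most
$$\mathrm e^{\Lambda-I_\epsilon+o(\Lambda)}=\mu\,\mathrm e^{-\Lambda+o(\Lambda)}.\tag{14}$$
Short chords dominate the bound (1), but near the threshold it is long chords that cause failure.

### 5.3 All chords

**Theorem 8.** Fix $b\in(0,1)$ and $B>2$, and consider admissible parameters.

**(a)** For all such parameters,
$$\delta\le\exp\big(2\Lambda-I_\epsilon+CK\ln(2+I_\epsilon/K)\big).$$

**(b)** As $\Lambda\to\infty$, uniformly over $\Lambda\le I_\epsilon\le B\Lambda$,
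$$\boxed{\ \delta=(1+o(1))\,(1-\mathrm e^{-\mu})\ }$$
with $\mu$ given by (11). Moreover $\delta_{\mathcal M}-(1-\mathrm e^{-\mu})\to0$ in probability, so the formula also describes a typical fixed manifold.

**(c)** As $\Lambda\to\infty$, $\delta\to1$ uniformly over $I_\epsilon\le\Lambda$.

**Corollary 9.** Let $\Lambda\to\infty$.

**(a)** Suppose $\epsilon\le b$, $0<\delta_0\le\frac12$ and $\epsilon^2N/(\Lambda+\ln(1/\delta_0))\to\infty$. Then $M^*(\epsilon,\delta_0)$ is given by (2) with $\delta=\delta_0$.

**(b)** Fix $\delta_0\in(0,1)$. Suppose $\epsilon\to0$ and $\epsilon^2N/\Lambda$ is bounded away from zero. Then
$$\frac{\epsilon^2M^*}{1-M^*/N}=2\ln V+\Big(K-\frac12\Big)\ln\frac{2\Lambda}\pi-\ln(2\pi)-\ln\ln\frac1{1-\delta_0}+o(K)+O(\epsilon\Lambda).\tag{15}$$

For bounded $K$ and $\epsilon\Lambda\to0$, the error in (15) tends to zero. The dependence on $\delta_0$ is then that of a Gumbel law.

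## 6 Discussion

### 6.1 The range of the results

Theorem 8(a) is non-asymptotic, but we have not computed its constant $C$. The other statements are limits, with no rate given. They allow $K$ to be bounded or to grow, and they allow $M$ to be a fixed fraction of $N$. They do not cover $\epsilon\to1$ or $(1+\epsilon)^2M/N\to1$. Unlike the bounds of [10, 11, 15], they concern this ensemble only.

### 6.2 Comparison with earlier bounds and experiments

For small $\epsilon$, fixed $\delta$ and large $N$, the threshold is $2\Lambda/\epsilon^2$. When the reach is of order one, the bound of [11] has leading term at least $36\Lambda/\epsilon^2$.

Gordon's theorem [13] requires about $w^2/\epsilon^2$ projections, where $w$ is the Gaussian width of the unit chords. No estimate of $w$ can make this sharp. Since $\|f(s)-f(t)\|\le\sqrt2$, we have $w\ge\sqrt2\,\mathbb E\sup_T\phi^1$. By comparing volumes, $T$ contains $\mathrm e^{\Lambda-o(\Lambda)}$ points whose mutual distances tend to infinity. Slepian's inequality then gives $w^2\ge(4-o(1))\Lambda$.

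Corollary 9 shows that the fitted law $1.2\ln V+2.5K$ cannot persist for large $V$ or $K$. At small sizes, however, it is close to our formula. Take the values $V=(10\sqrt2/3)^K$ and $\delta=0.05$ from [18], and solve $\mu=-\ln(1-\delta)$ using the main terms of (23) below.

| $\epsilon^2M^*$ for large $N$ | $K=1$ | $K=2$ |
|---|---|---|
| Main terms of (23) | 4.4 | 8.9 |
| Fit to simulations in [18] | 4.4 | 8.7 |
| Bound (1), at $N=1000$, $\epsilon=0.2$ | about 270 | about 480 |

This is only an illustration, since our error terms need not be small at these sizes.

### 6.3 Complexity of the manifold

To leading order, the manifold is as hard to project as a generic cloud of $\mathrm e^\Lambda=VK^{K/2}$ points. This exceeds the number $V$ of correlation cells because a cell has diameter $\sqrt K$. When $K$ is large, one cell already holds many nearly independent points.

# Appendices

## A List of elementary estimates

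**Scales.** For admissible parameters and $p=p_\pm$ we have
$$p\asymp m,\qquad 1-p\asymp a_i\asymp1,\qquad n_2\ge cM,\qquad n_i|a_i-1|=N|p-m|\asymp M\epsilon.$$
Also $I(m)=I'(m)=0$, and $I''\asymp N/m$ between $m$ and $p$. Hence
$$I(p)\asymp z^2\asymp M\epsilon^2\asymp\epsilon\,\partial_\epsilon I(p_\pm(\epsilon)),\qquad I\big(\tfrac{m+p}2\big)\le(\tfrac12-c)I(p).\tag{16}$$
By (5), an error in the $\Gamma_i$ produces an error in $X_p$ that is at most $CM\epsilon$ times as large.

For large $\Lambda$ we have $K\le4\Lambda/\ln\Lambda$. Therefore $K\ln r=o(\tau)$ and $K\ln(\Lambda/K)=o(\Lambda)$.

**Beta tails.** Stirling's formula gives $\pi_R(p)\asymp\mathrm e^{-I(p)}\sqrt{N/m}$. Integrating over an interval of length $cm/\sqrt{M(1+I(p))}$ gives
$$q(p)\ge c\,\mathrm e^{-I(p)}/\sqrt{1+I(p)}.$$
If $I(p)\to\infty$, Stirling's formula sharpens to
$$\pi_R(p)\sim\mathrm e^{-I(p)}\frac{\sqrt{Nm(1-m)/4\pi}}{p(1-p)}.$$
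The density is then log-concave, with $(\ln\pi_R)'\sim-I'$ and $(\ln\pi_R)''=o(I'^2)$ near $p$. Thus $q\sim\pi_R/|I'|$, which gives
$$q(p)\sim\frac{\mathrm e^{-I(p)}}{|p-m|}\sqrt{\frac{m(1-m)}{\pi N}},\qquad -\partial_\epsilon\ln q(p_\pm(\epsilon))\asymp I_\epsilon/\epsilon.\tag{17}$$

**Derivatives of $f$.** Inner products of unit directional derivatives of $f$ at $s$ and $t$ are derivatives of $Q$. For orders up to four they are at most $C(1+|s-t|)^8Q(s,t)$ in absolute value, in every dimension.

Call a quantity *negligible*, written $\kappa$, if it is $O(\Lambda^{-n})$ for every $n$. Multiplying by powers of $K$ or $\Lambda$ preserves this property. The inner products above are negligible when $|s-t|\ge r/8$.

For $0<\rho\le1$ and $|\omega|=1$,
$$u(s+\rho\omega,s)=\frac{\rho}{\sqrt{2(1-\mathrm e^{-\rho^2/2})}}\int_0^1\partial_\omega f(s+\rho'\rho\omega)\,d\rho',\tag{18}$$
and the prefactor is bounded and Lipschitz.

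## B Bounding distortion for families of chords

**Proof of Lemma 1.** For $|s-t|\ge1$, the chord is a $C$-Lipschitz function of $(s,t)$. For $|s-t|\le1$, it is a $C$-Lipschitz function of the parameters $(s,\rho,\omega)$ in (18). The box $T$ has an $\eta$-net with $\prod_\alpha\lceil\ell_\alpha\sqrt K/\eta\rceil\le\mathrm e^\Lambda(2/\eta)^K$ points. A ball of radius $r\geq1$ has one with at most $(3r/\eta)^K$ points. Taking products of these nets gives each claim. ∎

**Proof of Lemma 2.** Bernstein's inequality [20, §2.8] gives
$$|\Gamma_i(v,w)|\le C\|v\|\|w\|\big(\sqrt{\tau'/n_i}+\tau'/n_i\big)$$
with probability at least $1-2\mathrm e^{-\tau'}$. Let $v_l$ be a nearest point to $v$ in a $2^{-l}$-net, and expand
$$\Gamma_i(v,w)=\Gamma_i(v_0,w_0)+\sum_{l\ge0}\big[\Gamma_i(v_{l+1}-v_l,w_{l+1})+\Gamma_i(v_l,w_{l+1}-w_l)\big].$$
This holds almost surely on any countable set. That is enough, because all the fields we use are continuous in their parameters.

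At level $l$ there are at most $\mathrm e^{4h+CK(l+1)}$ terms, each with one argument of norm at most $2^{1-l}$. Apply Bernstein's inequality with $\tau'=4h+CK(l+1)+l+\tau$ and sum over $l$. This proves (6).

For (7), write $\Gamma_i(v,v)-\Gamma_i(w,w)=\eta\,\Gamma_i(v+w,(v-w)/\eta)$. The vectors $(v-w)/\eta$ with $\|v-w\|\le\eta$ form a set of size $2h+CK\ln(2/\eta)$. Apply (6) to its union with $\Sigma$. ∎

**Proof of Proposition 3.** The bound is trivial unless $h,K\le I_\epsilon$. Take $\eta=K/I_\epsilon$ and $\tau=I_\epsilon$ in (7). Outside an event of probability $C\mathrm e^{-I_\epsilon}$, moving $v$ to the $\eta$-net changes $X_{p_\pm}(v,v)$ by at most
$$CM\epsilon\,\eta\sqrt{I_\epsilon/M}\le CK.$$
By (4), a given net point has $X_{p_\pm}\ge-\Theta-CK$ with probability at most $\mathrm e^{\Theta+CK-I_\epsilon}$. Sum over the net and the two signs. ∎

## C Geometry around a critical chord

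### C.1 Proof of Lemma 4

We use the Kac–Rice formula in the following form [6, Theorems 6.2 and 6.4; 5]. Let $\Psi$ be a smooth Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, nondegenerate at every point. The expected sum of a weight $\Xi$ over the zeros of $\Psi$ equals
$$\int \mathbb E\big[|\det\Psi'(w)|\,\Xi\mid\Psi(w)=0\big]\,p_{\Psi(w)}(0)\,dw,$$
where $p_{\Psi(w)}$ is the density of $\Psi(w)$. Both sides are locally finite measures in the point and the path. The formula therefore extends from continuous weights to nonnegative Borel weights.

Apply it on the set where $x\in F$ is long and both blocks of $y$ are nonzero, with
$$\Psi(x,y)=\Big(Gu(x)-y,\ \big(\langle\nu(y),Gu_\alpha(x)\rangle\big)_{\alpha\text{ along }F}\Big).$$
Include the condition $\xi\in\mathcal O$ in the weight. Since $M,N-M>2K$, almost surely neither block of $Gu(x)$ vanishes for any $x$, so no candidate is missed.

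The two parts of $\Psi$ are independent. The density at zero, times the conditional probability that $\xi\in\mathcal O$, is $\gamma$ times the standard Gaussian density of $y$. Under the latter, $\varrho,e_1,e_2$ and $\sin^2\theta$ are independent, and $\sin^2\theta$ has density $\pi_R$. Gaussian regression shows that the conditioned map is (8).

Taking a Schur complement shows that $|\det\Psi'|$ is the absolute determinant of the matrix
$$\langle\nu,Gu_{\alpha\beta}\rangle+\langle\nu'(y)Gu_\alpha,Gu_\beta\rangle.$$
The derivative $\nu'(y)$ vanishes on $y$. It acts as $\cot\theta/\varrho$ on the vectors of the first block orthogonal to $e_1$, and as $-\tan\theta/\varrho$ on those of the second block orthogonal to $e_2$. Its action on $\nu$ does not contribute, because $\xi_\alpha=0$ along $F$. This gives (9). ∎

### C.2 Proof of Lemma 5

*Comparison with independent endpoints.* Let $u^0=(f(s),-f(t))/\sqrt2\in\ell^2\oplus\ell^2$. At a long pair, inner products among the derivatives of $u$ of order at most two differ negligibly from those of $u^0$.

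The kernel of $u^0$ is stationary in $x$, and its metric is the identity. Hence $g$ is within $\kappa$ of the identity. Comparing Gaussian densities proves item 1. It also gives $\mathbb E\,\mathrm e^{|\xi|^2/4}\le\mathrm e^{CK}$.

Decompose $u_{\alpha\beta}$ along $u$, along $\operatorname{span}(u_\alpha)$, and orthogonally to both. The first part contributes nothing to (9), since $\nu\perp y$. The second contributes a combination of the coordinates of $\xi$ with negligible coefficients. The third contributes a centered Gaussian matrix $Y$. The matrices $W_i$ are Wishart, with $n_i-1$ degrees of freedom and scale $g$ restricted to $F$. The variables $Y,W_1,W_2,\varrho,\xi$ are independent.

Let $H^0$ be the corresponding matrix for $u^0$:
$$H^0=-\sigma\big[Y^0+\varrho^{-1}(\cot\theta\,W^0_1-\tan\theta\,W^0_2)\big].$$
Here the $W_i^0$ are standard Wishart matrices. By stationarity,
$$\operatorname{Cov}(Y^0_{\alpha\beta},Y^0_{\alpha'\beta'})=S_{\alpha\beta\alpha'\beta'}-\delta_{\alpha\beta}\delta_{\alpha'\beta'},$$
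with $S$ symmetric in all four indices.

Couple $W_i$ to $W_i^0$ by conjugating with the square root of the scale matrix. Couple $Y$ to $Y^0$ through the square roots of their covariance matrices. The entries of $Y-Y^0$ then have negligible variance.

*The expected determinant.* For a fixed matrix $P$,
$$\mathbb E\det(P+Y^0)=\exp\Big(\tfrac12\sum\operatorname{Cov}(Y^0_{\alpha\beta},Y^0_{\alpha'\beta'})\,\partial_{\alpha\beta}\partial_{\alpha'\beta'}\Big)\det P.$$
The tensor $S$ drops out, because $\partial_{\alpha\beta}\partial_{\alpha'\beta'}\det=-\partial_{\alpha\beta'}\partial_{\alpha'\beta}\det$. What remains is $\mathrm e^{-\partial_Z^2/2}\det(P+Z\,\mathrm{Id})$ at $Z=0$.

For independent standard Gaussian vectors $\chi_k\in\mathbb R^j$, the Cauchy–Binet formula gives
$$\mathbb E\det\Big(Z\,\mathrm{Id}+\sum_kc_k\chi_k\chi_k^{\mathsf T}\Big)=\sum_l\frac{j!}{(j-l)!}Z^{j-l}\,[Z^l]\prod_k(1+c_kZ).$$
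Finally, $\mathrm e^{-\partial_Z^2/2}Z^n$ at $Z=0$ equals $n!\,[Z^n]\mathrm e^{-Z^2/2}$. Together these identities give $\mathbb E\det H^0=d_j$.

*Concentration.* With probability at least $1-C\mathrm e^{-\tau'}$,
$$\|W_i^0-(n_i-1)\mathrm{Id}\|\le C\big(\sqrt{n_i(K+\tau')}+K+\tau'\big),\qquad \|Y^0\|,\|Y\|\le C\sqrt{K+\tau'}.$$
The first bound is [20, Theorem 4.6.1]. The second follows from a net of the unit sphere, since each quadratic form $\omega^{\mathsf T}Y\omega$ has bounded variance, and likewise for $Y^0$.

We also have $\cot\theta\asymp m^{-1/2}$, $\tan\theta\asymp m^{1/2}$ and
$$n_1\cot\theta-n_2\tan\theta=-\sigma z\sqrt N.$$
Outside a rare event, $\varrho=\sqrt N+O(\sqrt\tau)$ and $|\xi|\le C\sqrt\tau$. Therefore, outside a rare event,
$$\|H^0-z\,\mathrm{Id}\|\le C\sqrt\tau=o(z),\qquad\|H-H^0\|\le\kappa.$$
There $\det H^0=z^j\mathrm e^{o(K)}$ and $\det H=(1+o(1))\det H^0$.

Integrate the same tail bounds, and use $(\mathbb E\varrho^{-8K})^{1/8K}\le C/\sqrt N$. This shows that $\|H\|$ and $\|H^0\|$ have $L^{4K}$ norm at most $Cz$. By Cauchy–Schwarz, a rare event contributes at most
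$$C(Cz)^j\mathrm e^{-\tau/2}=o(z^j\mathrm e^{-K})$$
to either expected absolute determinant. This proves items 2 and 3.

For item 4, use the same $Y^0,W_i^0,\varrho$ at both levels. Outside a rare event, the two matrices $H^0$ have eigenvalues $\asymp z$. They differ in norm by at most $C\sqrt M|\epsilon'-\epsilon|\le Cz|\epsilon'-\epsilon|/\epsilon$. Compare their eigenvalues one by one, and discard the rare event as before. ∎

### C.3 Proof of Proposition 6

**Step 1: inner products after conditioning.** A tilde marks quantities computed from $\tilde G$. We claim that for any given $\Sigma$ of size $h=O(\Lambda)$, outside a rare event,
$$\tilde\Gamma_i(v,w)=(a_i-1)\langle v,u\rangle\langle w,u\rangle+O\big(\sqrt{(h+\tau)/M}\big)\qquad(v,w\in\Sigma).\tag{19}$$

Indeed, $G_i''v=G_i'\big(v+(k_i-1)\langle v,u\rangle u\big)$, where
$$k_i^2=a_i\,\frac{\varrho^2/N}{|G'_iu|^2/n_i}=a_i+O(\sqrt{\tau/M})$$
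outside a rare event. So (6), applied to $G'$ and $\Sigma\cup\{u\}$, gives (19) for $G''$. Also $\|\zeta\|\le C\sqrt\tau$ outside a rare event. The rank one term in (8) therefore changes $\Gamma_i$ by $O(\sqrt{\tau/M})$. This proves (19).

The right side of (19) is $O(\epsilon)$. As in the proof of (7), it follows that for $\eta=1/\ln\Lambda$, outside a rare event,
$$\tilde\Gamma_i(v,v)-\tilde\Gamma_i(w,w)=o(\epsilon)\qquad(v,w\in\Sigma,\ \|v-w\|\le2\eta).\tag{20}$$

The map $UG''$ is standard. To see this, note that $Uy$ is a standard Gaussian vector, and that given $U$ and $y$, the restriction of $UG''$ to $u^\perp$ is standard. Thus $U\tilde G$ is a rank one perturbation of a standard map, and it satisfies (19) with $a_i$ replaced by $1$.

**Step 2: the coupling.** Let $E$ be the span of the derivatives of $f$ of order at most two at $s$ and at $t$. At a single point, the vectors
$$f,\qquad\partial_\alpha f,\qquad\partial_{\alpha\beta}f\ \ (\alpha<\beta),\qquad(\partial_{\alpha\alpha}f+f)/\sqrt2$$
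are orthonormal. The two systems at $s$ and $t$ have negligible inner products with each other.

Let $G$ equal $G'$ on $E^\perp$, and let it be a fresh independent standard map on $E$. Then $G$ is standard and agrees with $\tilde G$ on $E^\perp$. It is independent of $\tilde G|_E$, which determines $H$.

Call a chord *remote* if both its endpoints are at distance more than $r$ from $\{s,t\}$. All other chords are *near*.

**Step 3: remote chords.** For a remote chord $v$, the projection $w$ of $v$ onto $E$ has negligible norm. For chords with $|s'-t'|\le1$ this follows from (18). Now
$$\Gamma_i(v,v)=\Gamma_i(v-w,v-w)+2\Gamma_i(v,w)-\Gamma_i(w,w),$$
and the first term is the same for $G$ and $\tilde G$.

Expand $w$ in an orthonormal basis of $E$, which has $O(K^2)$ elements. Apply (6) and (19) to the union of this basis with all unit chords. The last two terms are then at most $\kappa\epsilon$ for both maps. Hence, outside a rare event,
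$$|\tilde X_{p_\pm}(v,v)-X_{p_\pm}(v,v)|\le\kappa\quad\text{for all remote }v.\tag{21}$$
The same holds for the pair $U\tilde G,UG$ at level $\epsilon_0$.

Next, $|Gv|^2\ge cN$ for all unit chords outside a rare event. For a single chord, $\mathbb P[|Gv|^2\le2cN]\le(2\mathrm ec)^{N/2}$. This is at most $\mathrm e^{-4\Lambda}$ for small $c$, since $\Lambda\le CN$. Take a union bound over a net of small constant mesh, which has at most $\mathrm e^{3\Lambda}$ points, and use (7).

By (4), a chord with distortion at most $\epsilon-\Delta$ under $G$ therefore has $X_{p_\pm}\le-c/\Lambda$ for both signs. A chord with distortion above $\epsilon+\Delta$ has $X_{p_\pm}\ge c/\Lambda$ for one sign. These margins exceed the error in (21). The same argument applies to $UG$. So all three assertions hold for the remote chords.

**Step 4: near chords under $G$, $UG$ and $U\tilde G$.** The near chords have size $\Lambda+o(\Lambda)$. Apply Proposition 3 with $\Theta=\Lambda/2$ to $G$ at level $\epsilon$, and to $UG$ and $UG''$ at level $\epsilon_0$. Outside a rare event, each of the forms $X_{p_\pm}$ is below $-\Lambda/2$ on all near chords. Passing from $UG''$ to $U\tilde G$ changes the forms by $o(\Lambda)$. So no near chord fails under these three maps.

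It remains to show that, outside a rare event, $\tilde X_{p_\pm}(v,v)<0$ for both signs and every near chord $v\ne\pm u$.

**Step 5: both endpoints within $2r$ of $\{s,t\}$.** Let $\Sigma_0$ consist of

- these chords;
- the vectors $f(s')$ with $s'$ within $r$ of $\{s,t\}$;
- the directional derivatives of $u$ of order at most two, at points within distance $1$ of $x$.

This set has size $O(K\ln r)$, so the error in (19) is $o(\epsilon)$ on it. For the threshold on the other side of $m$, with parameters $a_i'$, we have $(1-1/a'_i)(a_i-1)\le0$. By (5), the corresponding form is at most $-c\Lambda$ on these chords. For $p$ itself, (5) gives
$$\tilde X_p(v,w)=-\tfrac{z^2}2\big[\langle v,w\rangle-\langle v,u\rangle\langle w,u\rangle\big]+o(\Lambda)\qquad(v,w\in\Sigma_0).\tag{22}$$

Let $\omega$ be a unit direction pointing from $x$ into $D$. Put $v(\rho)=u(x+\rho\omega)$ and $\psi(\rho)=\tilde X_p(v(\rho),v(\rho))$. Since $x$ is a candidate with $R=p$, (4) gives $\psi(0)=0$ and $\psi'(0)\le0$. By (22),
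$$\psi''=-z^2\Big[\|\dot v\|^2-\langle\dot v,u\rangle^2+\big\langle v-\langle v,u\rangle u,\ddot v\big\rangle\Big]+o(\Lambda).$$
The bracket equals $1+o(1)$ at $\rho=0$ and is $C$-Lipschitz in $\rho$. Hence $\psi<0$ on $(0,\rho_0]$ for a constant $\rho_0>0$. The same holds around the mirror image of $x$.

Now let $v=u(s',t')$ correspond to a point at distance at least $\rho_0$ from $x$ and from its mirror image.

- If $|s'-t'|\le r/4$, the segment $[s',t']$ stays at distance at least $r/4$ from one of $s,t$. Then $\langle v,u\rangle^2\le\frac12+\kappa$.
- Otherwise $\langle v,u\rangle=\tfrac12[Q(s,s')+Q(t,t')-Q(s,t')-Q(t,s')]+O(\kappa)$.

In both cases $\langle v,u\rangle^2\le1-c$, so (22) gives $\tilde X_p(v,v)<0$.

**Step 6: one endpoint near and one distant.** The remaining chords are $v=\pm u(s',t')$, with $s'$ within $r$ of $\{s,t\}$ and $t'$ at distance more than $2r$ from $\{s,t\}$. Take an $\eta$-net of them with $\eta=1/\ln\Lambda$. It has $\mathrm e^{\Lambda+o(\Lambda)}$ points.

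For each net point, let $\hat f$ be the normalized projection of $f(t')$ onto $E^\perp$, and put
$$w=f(s')-\langle f(s'),\hat f\rangle\hat f,\qquad \hat v=(w-\hat f)/\sqrt2 .$$
Then $\|w-f(s')\|$ and $\|\hat v-v\|$ are negligible, and $\langle w,u\rangle^2\le\frac12+\kappa$. The vector $\tilde G\hat f$ is standard Gaussian and independent of $\tilde Gw$.

Apply (19) on $\Sigma_0$. Apply (20) to the set of all chords, all $f(s')$, and the vectors $w,\hat v$. Outside a rare event, passing from a chord to the associated $\hat v$ changes $\tilde X_{p_\pm}$ by $o(\Lambda)$, and every $w$ satisfies
$$|\tilde G_iw|^2/n_i=1+(a_i-1)\langle w,u\rangle^2+o(\epsilon).$$

Let $p'$ be either of $p_\pm$, with parameters $a_i'$. Integrating over $\tilde G\hat f$ gives
$$\ln\mathbb E\big[\mathrm e^{\tilde X_{p'}(\hat v,\hat v)}\,\big|\,\tilde Gw\big]=\sum_i\frac{n_i}2\Big[\ln\frac{2a_i'}{1+a_i'}+\frac{a_i'-1}{a_i'+1}\,\frac{|\tilde G_iw|^2}{n_i}\Big].$$
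For both choices of $p'$ we have $(a'_i-1)(a_i-1)\le(a_i'-1)^2$. So when $w$ satisfies the estimate above, the right side is at most
$$\sum_i\frac{n_i}2\Big[\ln\frac{2a_i'}{1+a_i'}+\frac{a_i'-1}2\Big]+o(\Lambda)=-I(p')+I\big(\tfrac{m+p'}2\big)+o(\Lambda).$$
By (16) and $I(p')\ge(2-o(1))\Lambda$, this is at most $-(1+c)\Lambda$. Markov's inequality and a union bound over the net now show that, outside a rare event, all these chords have $\tilde X_{p_\pm}<0$. ∎

## D Overall logic

### D.1 Proof of Lemma 7

Put $z_0=z/\sqrt{4\pi}$, which tends to infinity. Lemma 5 gives $2\mathcal N=\mathrm e^{o(K)}\prod_\alpha(1+\ell_\alpha z_0)^2$. This is the first part of (12). It implies $\ln\mathcal N=2\Lambda+o(\Lambda)$, and (17) then gives the second part.

Summing over all faces of dimension $j$,
$$\sum_{\dim F=j}2^{j-2K}(2\pi)^{-j/2}\operatorname{vol}F=[Z^j]\prod_\alpha\big(1+\ell_\alpha Z/\sqrt{4\pi}\big)^2.$$
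By Lemma 5(1), it remains to show that short pairs contribute $o(\mathcal N)$ to the corresponding sum weighted by $d_j$.

Let $\mathsf m$ be the product measure on $T$ whose factors are $z_0$ times Lebesgue measure plus mass $\frac12$ at each endpoint. The contribution of short pairs is at most $\mathrm e^{o(K)}(\mathsf m\otimes\mathsf m)\{|s-t|\le r\}$. The total mass of $\mathsf m$ is $\mathrm e^{\Lambda+o(\Lambda)}$. For each $s$,
$$\mathsf m\{t:|s-t|\le r\}\le\mathrm e^K\!\int\mathrm e^{-K|s-t|^2/r^2}d\mathsf m(t)\le\mathrm e^K\big(1+z_0r\sqrt{\pi/K}\big)^K=\mathrm e^{o(\Lambda)}.$$
So the contribution is at most $\mathrm e^{\Lambda+o(\Lambda)}=o(\mathcal N)$. ∎

### D.2 Proof of Theorem 8

Part (a) is Proposition 3 with $h=2\Lambda$ and $\Theta=0$. For (b) and (c) we may pass to subsequences. We may also enlarge $b$ and $B$, so that levels slightly above $\epsilon$ are covered by the earlier results.

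**Bounded $\mu$.** Suppose $\Lambda\le I_\epsilon\le B\Lambda$ and $\mu\le\mu_0$ for a constant $\mu_0$. Then $I_\epsilon\ge(2-o(1))\Lambda$ by (12). Put $\epsilon_1=(1+c_0)\epsilon$ for a small constant $c_0$, and $\Delta=\epsilon\Lambda^{-2}$. For $\epsilon'\in[\epsilon-\Delta,\epsilon_1+\Delta]$ define
$$\lambda(\epsilon')=-\sum_\pm\mathcal N(p_\pm(\epsilon'))\,\partial_{\epsilon'}q(p_\pm(\epsilon')).$$
By (17), $q$ decays exponentially in $\epsilon'$ at a rate $\asymp\Lambda/\epsilon$. By Lemma 5(4), $\mathcal N$ varies at the smaller rate $O(K/\epsilon)$, up to a factor $1+o(1)$. Hence
$$\int_\epsilon^{\epsilon_1}\lambda=(1+o(1))\mu,\qquad\lambda\le C\mu\Lambda/\epsilon .$$

By part (a), (12) and (16), $\mathbb P[\mathcal D>\epsilon_1]=o(\mu)$. By (14), the probability that the short chords have distortion at least $\epsilon-\Delta$ is also $o(\mu)$. Off this last event, any value $\mathcal D\ge\epsilon-\Delta$ is attained by compactness, at a candidate and at its mirror image.

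Count these candidates using Lemmas 4, 5 and 7. For an interval $J\subset[\epsilon-\Delta,\epsilon_1+\Delta]$ we get
$$\mathbb P[\mathcal D\in J]\le(1+o(1))\int_J\lambda+o(\mu).$$
In particular, intervals of length $2\Delta$ in this range have probability $o(1)$.

Let $\mathcal E$ be either the sure event or $\{\mathcal D(UG)\le\epsilon\}$, with $U$ an independent Haar matrix. Put $\Phi(\epsilon')=\mathbb P[\mathcal D(G)\le\epsilon',\ \mathcal E]$. We bound $\Phi(\epsilon_1)-\Phi(\epsilon')$ by two counts, both taken on $\mathcal E$ and over candidates with distortion in $(\epsilon',\epsilon_1]$.

- From above, up to $o(\mu)$, by half the expected number of candidates that are global maximizers.
- From below, by half the expected number of candidates that are the only global maximizer apart from their mirror image.

Apply Lemma 4 to each count, and consider a candidate at level $\epsilon''$. Proposition 6 sandwiches its weight, outside a rare event, between indicators of events of $(G,U)$. These events are independent of $H$, and by the previous paragraph they have probability $\Phi(\epsilon'')+o(1)$. Lemma 5 therefore gives
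$$\mathbb E\big[|\det H|\,\Xi\big]=d_j\,\big(\Phi(\epsilon'')+o(1)\big)$$
for both counts. Summing over faces with (13), we obtain
$$\Phi(\epsilon')=\mathbb P[\mathcal E]-\int_{\epsilon'}^{\epsilon_1}\Phi\,\lambda+o(\mu)$$
uniformly for $\epsilon'\in[\epsilon,\epsilon_1]$. Since $\int\lambda$ is bounded, Grönwall's inequality gives
$$\Phi(\epsilon)=\mathbb P[\mathcal E]\,\mathrm e^{-\mu}+o(\mu).$$

The sure event yields $\delta=1-\mathrm e^{-\mu}+o(\mu)$. For the other choice of $\mathcal E$, note that $\mathcal D(G)$ and $\mathcal D(UG)$ have the joint law of the distortions of one manifold under two independent projections. Hence $\mathbb E(1-\delta_{\mathcal M})^2=\mathrm e^{-2\mu}+o(1)$, and the variance of $\delta_{\mathcal M}$ tends to zero.

**The remaining cases.** We must show that $\delta\to1$ when $\mu\to\infty$ in (b), and in (c). This also gives $\delta_{\mathcal M}\to1$ in probability.

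*Case 1: $\mu\to\infty$ and $I_\epsilon\ge(2-c_1)\Lambda$.* By (16), raising $\epsilon$ to $(1+c_0)\epsilon$ multiplies $I_\epsilon$ by at least $1+c$. Choose $c_1$ so that $(2-c_1)(1+c)>2$. Then $\mu\to0$ at the raised level. By continuity, $\mu$ equals any prescribed $\mu_0>0$ at an intermediate level. Since $\delta$ decreases with $\epsilon$, we get $\liminf\delta\ge1-\mathrm e^{-\mu_0}$. Now let $\mu_0\to\infty$.

*Case 2: $I_\epsilon\to\infty$ and $I_\epsilon<(2-c_1)\Lambda$.* Shrink the sides of $T$ to length one, and then drop coordinates one at a time. This can only lower $\delta$. It lowers $\Lambda$ continuously at first, and then in steps of order $\ln K'$, where $K'$ is the current dimension. Some sub-box therefore has parameter $\Lambda'=(1+o(1))I_\epsilon/(2-c_1/2)$. By (12), Case 1 applies to it.

*Case 3: $I_\epsilon$ is bounded.* Each chord fails with the same probability $q_*$, and $q_*\ge c$ by Appendix A. The squared diameter of $T$ is at least $KV^{2/K}=\mathrm e^{2\Lambda/K}$, which tends to infinity. Fix $n$, and pair up $2n$ equally spaced points on the diagonal of $T$. The resulting unit chords have inner products $o(1)$.

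Gebelein's inequality [12] states that functions of two standard Gaussian vectors with cross-covariance $\rho\,\mathrm{Id}$ have correlation at most $|\rho|$. So the $n$ failure indicators have covariances $o(1)$. Chebyshev's inequality gives $1-\delta\le1/(nq_*)+o(1)$. Now let $n\to\infty$. ∎

### D.3 Proof of Corollary 9

**(a)** Theorem 8 and (12) give
$$\ln\delta=-(I_\epsilon-2\Lambda)_++o(I_\epsilon+\Lambda).$$
When $I_\epsilon/\Lambda\to\infty$, the lower bound here comes from a single chord, by (17). Also $\delta\to1$ whenever $I_\epsilon\le(2-c)\Lambda$.

Put $L=2\Lambda+\ln(1/\delta_0)$ and fix a small $c>0$. If $I_\epsilon\ge(1+c)L$, then eventually $\delta\le\delta_0$. If $I_\epsilon\le(1-c)L$, then eventually $\delta>\delta_0$. For this last claim, use the display when $\ln(1/\delta_0)\ge cL/2$, and use $\delta\to1$ otherwise.

For $M=O(L/\epsilon^2)$ we have $m\to0$, and
$$I(p_\pm)=(1+O(m))\,M\big[\pm\epsilon+\epsilon^2/2-\ln(1\pm\epsilon)\big].$$
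The upper sign gives the smaller bracket. This proves (2).

**(b)** Put $J=M\epsilon^2/(1-m)$. By hypothesis, all $M$ with $J\le3\Lambda$ are admissible for some fixed $b$. Taylor expansion gives $I(p_\pm)=J(1+O(\epsilon))$ and $z^2=4J(1+O(\epsilon))$. For $J\asymp\Lambda$, (12) and (17) then give
$$\ln\mu=2\ln V+\Big(K-\frac12\Big)\ln\frac J\pi-\ln(2\pi)-J+o(K)+O(\epsilon\Lambda).\tag{23}$$
The main terms have derivative $-1+o(1)$ in $J$, and consecutive values of $M$ change $J$ by $O(\epsilon^2)$. By Theorem 8(b) and (c), the value of $J$ at $M^*$ therefore solves $\ln\mu=\ln\ln\frac1{1-\delta_0}$ up to the error in (23). That solution is $(2+o(1))\Lambda$. Substituting it inside the logarithm gives (15). ∎
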